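# SHARP LIMITS ON CONSTITUTIONS FOR NORMALIZED LANGUAGE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrieved clauses approximate a weight update when they fit the update, are realized as declared, and do not interact. We determine how closely these conditions can hold together in a model that normalizes its final hidden state, has a readout that sees every hidden direction, and keeps that readout during training. For hidden width $d$ and $k\ge2d$ clauses with rank-one declared effects, the best guarantee the conditions can give for a worst-case update has order $(d/k)^2\log^3(k/d)$, up to readout constants. Without normalization it would be zero. We then ask one library of freely combinable clauses to serve several updates at a state. Exact reproduction without interaction requires the updates to satisfy every Bell correlation inequality. With interaction at most $\varepsilon$, there are updates that no selection brings closer by more than $O(\sqrt\varepsilon)$ in hidden distance, however large the library is. We find the exact order of this trade-off for libraries of at least $d^2$ clauses and more than an absolute constant. The impossibility results allow any computation before the normalization. The matching constructions use an idealized frozen model.

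## 1 INTRODUCTION

A frozen language model can be steered by clauses retrieved from a constitution. Anonymous (2026) bounds the distance between the resulting policy and a fine-tuned one by three terms: clause fit, interpreter defect and interaction. That work recommends reducing all three, and leaves open how small they can be at the same time.

We show that the final normalization layer makes the terms compete. Every context leaves the hidden state on a sphere. A clause that moves the state along a fixed direction can therefore move it by only one nonzero amount, and two moves can add only if they are orthogonal. These facts restrict constitutions even when the target itself is reachable by a context.

The paper has three results. First, we find the optimal worst-case rate of the three-term bound for a single update and rank-one clauses (Theorem 2). Second, we characterize the families of updates that non-interacting clauses can reproduce at a state (Theorem 3). Third, we bound the progress towards all updates of a given size when every admissible selection has small interaction, and match this bound for large libraries (Theorem 4). All three concern the normalized models of Assumption 1.

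## 2 RELATED WORK

The closest work is Anonymous (2026), whose framework we adopt. Its Proposition 6 is the upper bound studied here. Its Theorem 8 uses the softmax bottleneck (Yang et al., 2018) to exhibit unreachable updates, all of which change the output layer. Other limits on prompting rest on the structure of attention or on counting outputs (Wang et al., 2023; Petrov et al., 2024; Meyer et al., 2026).

That normalization confines logits to an ellipsoid is due to Carlini et al. (2024), and Finlayson et al. (2025) use it as a model signature. Zhang et al. (2026) study conflicting context on the hidden sphere, and Zhou (2026) analyzes two changes of context whose effects do not add. The ellipsoid alone excludes no update that keeps the readout. We use the relations it imposes between the outputs under different selections. We know of no earlier rates for the three terms.

Several tools are classical. The link between cut polytopes and Bell inequalities is described by Pitowsky (1991) and Deza & Laurent (1997). Our subset count resembles the count of partitions into squares (Hardy & Ramanujan, 1918). Our constructions use greedy expansions in a non-integer base (Rényi, 1957) and concentration arguments in the manner of Baraniuk et al. (2008) and Candès et al. (2013).

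## 3 SETUP

**Clauses.** A task $x$ has a finite set $\Sigma_x$ of reachable states. A constitution has $M$ clauses, and a retriever $\rho$ selects a set $R$ of at most $k$ of them. Write $\delta_R(s)$ and $\delta_{\theta'}(s)$ for the shifts of next-token log-probabilities caused by the selection and by the update. Clause $j$ has a *rank-one declared effect* $u_j(s)=a_j(s)w_j$, with scope $a_j(s)\in[0,1]$ and preference $w_j\in\mathbb R^V$.

**The three terms.** Let $\operatorname{osc}w=\max_vw_v-\min_vw_v$. With maxima over $s\in\Sigma_x$, put

$$\mathcal A=\max_s\operatorname{osc}\Big(\delta_{\theta'}-\sum_{j\in R}u_j\Big),\quad \eta_j=\max_s\operatorname{osc}(u_j-\delta_{\{j\}}),\quad \iota=\max_s\operatorname{osc}\Big(\delta_R-\sum_{j\in R}\delta_{\{j\}}\Big).$$

Proposition 6 of Anonymous (2026) bounds the mean total variation error on responses of length $T$ by

$$\frac{\sqrt T}{4}\,\mathbb E_x\Big[\mathcal A+\sum_{j\in\rho(x)}\eta_j+\iota\Big].\tag{3.1}$$

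**Assumption 1 (normalized model).** Under every context the logits are $G^\top h+b_{\rm out}$ for a unit vector $h\in\mathbb R^d$, where $d\ge2$. The aligned model has the same form, with the same $G$ and $b_{\rm out}$. The minimum $\kappa$ of $\operatorname{osc}(G^\top w)$ over unit $w$ is positive. We write $\Lambda$ for the maximum.

This describes a final RMSNorm without its stabilizing constant, with the gain absorbed into $G$. It allows arbitrary updates of the attention and MLP weights.

**Hidden effects.** At a state, let $h_0$, $h_R$ and $h^\star$ be the hidden vectors with no context, with selection $R$, and after training. Put

$$e_j=h_{\{j\}}-h_0,\qquad z_R=h_0+\sum_{j\in R}e_j,\qquad J(R)=\|h_R-z_R\|.$$

Up to a constant shared by all tokens, $\delta_R=G^\top(h_R-h_0)$. The interaction at the state therefore has oscillation between $\kappa J(R)$ and $\Lambda J(R)$. Since $h_0$ and $h_0+e_j$ are unit vectors,

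$$\langle h_0,e_j\rangle=-\tfrac12\|e_j\|^2,\qquad \|z_R\|^2=1+Q(R),\qquad Q(R):=\sum_{i,j\in R,\ i\ne j}\langle e_i,e_j\rangle.\tag{3.2}$$

**The additive reader.** Our constructions choose unit vectors $h_0+e_j$ at each state and set $h_R=z_R/\|z_R\|$, with $h_R=h_0$ if $z_R=0$. We call this frozen model an *additive reader*. It has $J(R)=|\|z_R\|-1|\le|Q(R)|$. A linear-attention head followed by normalization realizes it if clauses are key–value blocks and the states have linearly independent queries.

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

## 4 CAN CLAUSES FIT AN UPDATE AND BE REALIZED AS DECLARED?

We begin with one update and only the selection actually retrieved. If hidden vectors were unconstrained, the $2d$ preferences $\pm2G^\top o_i$, for an orthonormal basis $o_i$, would express every hidden change of length at most two. All three terms could then vanish.

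On the sphere, $h+an$ is a unit vector, for unit $h$ and $n$, only when $a=0$ or $a=-2\langle h,n\rangle$. A perfectly realized clause thus either does nothing or reflects the hidden state. Its scope acts as a switch, and accuracy has to come from choosing among subsets.

Call an update *$(\Delta,\xi)$-rich* on $x$, for $\Delta,\xi>0$, if for all unit $h,h'$ with $\|h-h'\|\le\Delta$, some $s\in\Sigma_x$ has $\|h_0(s)-h\|\le\xi$ and $\|h^\star(s)-h'\|\le\xi$.

**Theorem 2 (optimal rate).** *Under Assumption 1, let $k\ge2d$ and $\Phi=(d/k)^2\log^3(k/d)$.*

*(i) If the update is $(\Delta,\xi)$-rich on $x$, every selection of at most $k$ clauses with rank-one declared effects, from any constitution, satisfies*

$$\mathcal A+\sum_{j\in R}\eta_j\ \ge\ \kappa\big(c\min\{\Phi,\Delta^2\}-k\xi\big).$$

*(ii) There are $k$ preferences, depending only on $G$ and $k$, with the following property. For any base hidden vectors and any update, there are scopes and an additive reader such that selecting all $k$ clauses gives $\eta_j=0$ and $\mathcal A+\iota\le C\Lambda\Phi$ on every task.*

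Appendix A gives the proof.

**A rich update.** Let the base model have pre-normalization vector $y(s)$ and query $q(s)$, where the pairs $(y(s),q(s))$ form a fine net of the unit sphere times the unit ball. Let the update add $\frac12q(s)$ before normalization. This update is $(\frac12,\xi)$-rich with $(C/\xi)^{2d}$ states. Taking $\xi=ck^{-3}$ requires only $T=O(d\log k)$ and makes the lower bound $c\kappa\Phi$.

The optimal worst-case value of the bracket in (3.1) therefore lies between $c\kappa\Phi$ and $C\Lambda\Phi$. Yet a key–value prefix of length $d$, in a linear head feeding the normalization, reproduces this update exactly. The limit comes from requiring the clauses to behave as declared.

## 5 CAN CLAUSES FIT SEVERAL UPDATES WITHOUT INTERACTING?

An approved constitution is most useful when its clauses can be recombined to serve different targets. We now fix one state and study such libraries. This section makes no assumption on declared effects.

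Any unit vector can be a target. A rank-one edit of the last matrix writing to the residual stream produces it, provided the input of that matrix is nonzero at the state.

### 5.1 WHEN INTERACTION CAN VANISH

**Theorem 3 (Bell criterion).** *Let $h^0=h_0$, and let $h^1,\dots,h^N$ be unit targets in $\mathbb R^d$. With no limit on the size of a selection, the following are equivalent.*

*(a) Some normalized model and constitution have selections $R_a$ with $h_{R_a}=h^a$, and $J$ vanishes on every $R_a$ and on every pair of clauses.*

*(b) The matrix $(\langle h^a,h^b\rangle)_{a,b=0}^N$ is a convex combination of at most $d$ matrices $\sigma\sigma^\top$ with $\sigma\in\{\pm1\}^{N+1}$.*

*Under (a), at most $d$ clauses have $e_j\ne0$, and $\sum_j\|e_j\|^2\le4$. Under (b), $J$ can be made to vanish on all selections.*

Appendix B.1 gives the proof.

Weight updates realize every correlation matrix of rank at most $d$. Non-interacting clauses stay in the convex hull of the sign matrices. This is the cut polytope, whose valid inequalities are the Bell correlation inequalities.

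### 5.2 WHAT A SMALL INTERACTION ALLOWS

The empty context is at distance $\Delta$ from an update of size $\Delta$. We measure a constitution by the improvement it guarantees under the best retriever:

$$\Gamma=\Delta-\max_{\|h^\star\|=1,\ \|h^\star-h_0\|=\Delta}\ \ \min_{|R|\le k}\|h_R-h^\star\|.$$

**Theorem 4 (progress against interaction).** *Let $2\le k\le M$, $0<\Delta\le\frac12$, $\varepsilon\ge0$ and $\mu=\min\{1,(k\log M)/d\}$.*

*(i) Under Assumption 1, if $J(R)\le\varepsilon$ for all $|R|\le k$, then*

$$\Gamma\le C\min\{\mu\Delta,\ \mu^{1/4}\sqrt\varepsilon\}.$$

*(ii) If $M\ge\max\{d^2,C\}$, some additive reader has $J(R)\le\varepsilon$ for all $|R|\le k$ and*

$$\Gamma\ge c\min\{\mu\Delta,\ \mu^{1/4}\sqrt\varepsilon\}.$$

Appendix B.3 gives the proof.

The first term reflects the number of selections. The second persists for arbitrarily large $M$ and $k$: some update leaves residual oscillation at least $\kappa(\Delta-C\sqrt\varepsilon)$ under every selection. This bounds the actual residual, whatever analysis is applied to it. Halving the distance to every update requires interaction of order $\Delta^2$. That order is already forced by two strengths of the same adapter.

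**Corollary 5 (two strengths).** *Let $h(t)$ be the unit hidden vector when an update is scaled by $t$. Suppose $h'(0)$ exists and is nonzero, and put $\Delta=\|h(t)-h_0\|$. For all small $t>0$ and all $k\ge2$, if each of $h(t)$ and $h(2t)$ is within $\Delta/5$ of some $h_R$ with $|R|\le k$, then $\max_{|R|\le k}J(R)\ge\Delta^2/200$.*

Appendix B.2 gives the proof.

## 6 DISCUSSION

In a normalized model the three conditions for in-context alignment cannot be pursued separately. Faithful realization makes clauses discrete, which fixes the rate in Theorem 2. Additivity makes them orthogonal, which limits the updates one library can serve. Some interaction is therefore necessary in a library meant to follow arbitrary updates.

The results have several restrictions. Theorem 2(i) concerns rich updates and the worst-state bound (3.1); it does not cover the rollout form of that bound. Theorem 4 constrains all admissible selections, including those a given retriever never makes, and we prove it sharp only for large libraries. The constructions show what the architecture permits, not what a pretrained model does with natural-language clauses. Finally, we treat normalization as exact, and lower bounds in oscillation carry the factor $\kappa$. This factor may be small, since trained readouts can have nearly invisible directions (Stolfo et al., 2024).

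## A PROOFS FOR A SINGLE UPDATE

### A.1 THEOREM 2(i)

**Lemma 6 (counting reflections).** *Let $\varepsilon>0$ be below a small absolute constant. Let $n_1,\dots,n_k\in\mathbb R^d$ be unit vectors, and let $\varepsilon_j\ge0$ have sum at most $\varepsilon$. Suppose that for all unit $h,h'$ with $\|h'-h\|^2\le2\varepsilon$ there are real $a_j$ with*

$$\Big\|h'-h-\sum_ja_jn_j\Big\|\le\varepsilon,\qquad \big|\|h+a_jn_j\|-1\big|\le\varepsilon_j.$$

*Then $k\ge cd\,\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$.*

**Idea of the proof.** Each clause is nearly off or nearly a reflection. The radial component of a small target bounds the total squared length of the reflections used. At a typical $h$, few subsets meet this bound, yet their sums must cover a ball of targets.

*Proof.* Put $\lambda=\log(1/\varepsilon)$. We may assume $k\le d/\varepsilon$, since otherwise the claim holds. Let $\zeta_j=3(\varepsilon_j+\varepsilon/k)$, so that $\sum_j\zeta_j\le6\varepsilon$ and $\zeta_jd\ge\varepsilon^2$.

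*Step 1: rounding.* Fix $h$ and put $r_j=-2\langle h,n_j\rangle$. Then

$$|a_j(a_j-r_j)|=\big|\|h+a_jn_j\|^2-1\big|\le\zeta_j.$$

Round $a_j$ to the nearer of $0$ and $r_j$. The other point is at distance at least $|r_j|/2$, so the rounding error is at most

$$t_j:=\min\{\sqrt{\zeta_j},\ 2\zeta_j/|r_j|\}.$$

Let $A$ be the set of indices rounded to $r_j$.

*Step 2: the radial budget.* Since $-2\langle h,h'-h\rangle=\|h'-h\|^2$, the fit hypothesis gives $\sum_ja_jr_j\le4\varepsilon$. Step 1 then gives $\sum_ja_j^2\le10\varepsilon$. For $j\in A$ we have $|r_j|\le2|a_j|$, so

$$\sum_{j\in A}r_j^2\le40\varepsilon.\tag{A.1}$$

Let $N(h)$ be the number of sets satisfying (A.1).

*Step 3: a typical base vector.* Draw $h$ uniformly from the sphere. Then $\Pr(|r_j|\le t)\le t\sqrt d$. Indeed, for $d\ge3$ a coordinate has density at most $\sqrt d$, and for $d=2$ and $t\le2$ the probability is $\frac2\pi\arcsin(t/2)$. Integrating gives $\mathbb Ee^{-ur_j^2}\le\sqrt{d/u}$ for $u>0$. Moreover,

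$$N(h)\le e^{40\varepsilon u}\prod_j\big(1+e^{-ur_j^2}\big).$$

Taking logarithms and $u=(k\sqrt d/\varepsilon)^{2/3}$ yields

$$\mathbb E\log N(h)\le40\varepsilon u+k\sqrt{d/u}=41(k^2d\varepsilon)^{1/3}.$$

The same probability bound, together with $\zeta_jd\ge\varepsilon^2$, gives

$$\mathbb Et_j\le\int_0^{\sqrt{\zeta_j}}\min\{1,2\zeta_j\sqrt d/t\}\,dt\le2\zeta_j\sqrt d\,(1+\lambda).$$

By Markov's inequality we can fix $h$ with both

$$\log N(h)\le C(k^2d\varepsilon)^{1/3},\qquad \sum_jt_j\le C\varepsilon\lambda\sqrt d.\tag{A.2}$$

*Step 4: volume.* Let $\Pi$ project onto $h^\perp$, and let $B$ be the unit ball of $h^\perp$. Each $\tau\in\sqrt\varepsilon B$ gives an admissible target $h'=\tau+\sqrt{1-\|\tau\|^2}\,h$. By Steps 1 and 2, $\sqrt\varepsilon B$ is covered by $N(h)$ translates of

$$K=\varepsilon B+\sum_j[-t_j,t_j]\,\Pi n_j.$$

Urysohn's inequality (Pisier, 1989, Chapter 1) states that $(\operatorname{vol}K/\operatorname{vol}B)^{1/(d-1)}$ is at most the mean of the support function of $K$ over the unit sphere. That mean is at most $\varepsilon+\sum_jt_j/\sqrt{d-1}\le C\varepsilon\lambda$. Hence, for small $\varepsilon$,

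$$\log N(h)\ge(d-1)\log\frac{\sqrt\varepsilon}{C\varepsilon\lambda}\ge\frac{d\lambda}{8}.$$

Comparison with (A.2) gives $k^2\ge cd^2\lambda^3/\varepsilon$. ■

*Proof of Theorem 2(i).* Write $E=\mathcal A+\sum_{j\in R}\eta_j$. Choose $p_j\in\mathbb R^d$ minimizing $\operatorname{osc}(w_j-G^\top p_j)$. By homogeneity, at every state,

$$\operatorname{osc}\big(u_j-a_j(s)G^\top p_j\big)\le\operatorname{osc}\big(u_j-G^\top e_j\big)\le\eta_j.$$

The triangle inequality and the definition of $\kappa$ give

$$\|a_j(s)p_j-e_j\|\le2\eta_j/\kappa,\qquad \Big\|h^\star-h_0-\sum_{j\in R}a_j(s)p_j\Big\|\le E/\kappa.$$

Let $n_j$ be a unit vector with $p_j=\|p_j\|n_j$, and pad with unused directions if $|R|<k$. By richness, every unit pair at distance at most $\Delta$ satisfies the two inequalities of Lemma 6 with

$$\varepsilon_j=2\eta_j/\kappa+\xi,\qquad \varepsilon=2E/\kappa+k\xi.$$

It remains to show $\varepsilon\ge c\min\{\Phi,\Delta^2\}$. Since $\Phi\le Cd/k$, this is immediate if $2\varepsilon>\Delta^2$, if $\varepsilon>d/k$, or if $\varepsilon$ exceeds the constant of Lemma 6. Otherwise the lemma gives $\varepsilon\ge c(d/k)^2\log^3(1/\varepsilon)\ge c\Phi$. ■

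### A.2 THE CONSTRUCTION IN A PLANE

**Lemma 7 (planar reflections).** *For every integer $n\ge26$ there is a list of at most $Cn\log n$ angles $\psi_j$ such that, for all real $\varphi,\beta$, some index set $A$ satisfies*

$$\Big|\sum_{j\in A}\big(e^{i(\psi_j-\varphi)}-1\big)-\big(e^{i\beta}-1\big)\Big|\le C\frac{\log n}{n^2}.$$

**The objects.** Put $b=2\pi/n\le\frac14$ and $q=\lceil5\log n\rceil\ge16$. Let $t_r=(3/4)^rb$ for $0\le r<q$, so that $t_{q-1}\le b^2$. The list holds $45q$ copies of each of the $n$ grid angles $\ell b$ and two copies of each angle $\ell b+t_r$.

Fix $\varphi$. An angle $\psi$ has *offset* $x=\psi-\varphi$, *height* $\sin x$ and *depth* $1-\cos x$. The grid offsets form a translate of $b\mathbb Z$. We must obtain total height $\sin\beta$ and total depth $1-\cos\beta$, each within $Cqb^2$.

**Idea of the proof.** Two angles supply most of the height. Nearly opposite pairs then supply the missing depth, and offsets near zero correct the height. Fine adjustments exchange a copy of $x$ for $x+t_r$.

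We use the following *greedy rule*. If $0<D_r\le2D_{r+1}$ for all $r<q-1$, every number in $[0,2D_0]$ is within $D_{q-1}$ of a subset sum of $D_0,\dots,D_{q-1}$. To see this, subtract each $D_r$ in turn whenever possible. A remainder of at most $2D_r$ becomes at most $D_r\le2D_{r+1}$.

*Proof. Step 1: coarse height.* Let $x^\star=\arcsin(\frac12\sin\beta)$. If $|x^\star|<b$, take nothing. Otherwise take two copies of a grid offset lying between $0$ and $x^\star$ and within $b$ of $x^\star$. The height is then within $2b$ of $\sin\beta$. The depth is at most

$$2\sin^2x^\star=\tfrac12\sin^2\beta\le1-\cos\beta.$$

The missing depth $E$ therefore lies in $[0,2]$.

*Step 2: depth.* If $E\le4qb^2$, skip this step. For a grid offset $y\in[b,1]$, the *pair at $y$* consists of $y$ and the grid offset in $[-y,-y+b)$. Its height lies in $[0,b]$. Its depth $W(y)$ increases with $y$ and lies between $1-\cos y$ and $2(1-\cos y)$. The smallest pair has depth at most $4b^2$.

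Let $x\in[b,1]$ be the largest grid offset with $qW(x)\le E$. Then $1-\cos x\le\frac18$, so $x+b\le1$. By maximality,

$$E<qW(x+b)\le2q(1-\cos2x)\le8qW(x).$$

Take $\lfloor E/W(x)\rfloor$ pairs at $x$. Their number is at least $q$ and less than $8q$, and the remaining depth is less than $W(x)$. If it is below $4b^2$, this step is complete.

Otherwise add the deepest pair that fits. Put

$$D_r=\cos x-\cos(x+t_r)=2\sin(t_r/2)\sin(x+t_r/2).$$

Consecutive values of $W$ up to $x$ differ by at most $2D_0$, so the remainder lies in $[0,2D_0]$. Concavity of the sine gives $D_r\le(4/3)^2D_{r+1}\le2D_{r+1}$. By the greedy rule, exchanging copies of $x$ for offsets $x+t_r$ leaves depth error at most $b^2$. The whole step adds height at most $8qb+\sum_rt_r\le8qb+4b$.

*Step 3: fine height.* The missing height now has absolute value at most $9qb$. Choose new grid offsets $x\in[b/2,3b/2)$ and $x'\in(-3b/2,-b/2]$. Their heights have absolute value between $b/3$ and $3b/2$. Take $q$ copies of $x$. Then add at most $32q$ copies of $x$ or of $x'$ to bring the missing height into $[0,3b/2]$.

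Now put $D_r=\sin(x+t_r)-\sin x$. Concavity gives $D_r\le\frac43D_{r+1}$, and $2D_0\ge2b\cos\frac58\ge3b/2$. The greedy rule leaves height error at most $b^2$. This step uses at most $33q$ offsets of size at most $5b/2$, so it adds depth at most $Cqb^2$.

In total, each grid angle is used at most $2+8q+33q\le45q$ times and each shifted angle at most twice. ■

### A.3 THEOREM 2(ii)

**The objects.** For an oriented plane in $\mathbb R^d$, let $P$ be its orthogonal projector, and let $\Omega$ be $P$ followed by a quarter turn. We identify the plane with $\mathbb C$, so that $\Omega h=iPh$.

**Lemma 8 (planes).** *There are $N\le Cd$ planes and an absolute constant $C_1$ such that $I\preceq\sum_\ell P_\ell\preceq C_1I$ and $\sum_\ell|\langle\Omega_\ell h,u\rangle|\ge1$ for all orthonormal $h,u$.*

*Proof.* Draw $N=C_0d$ independent uniform planes. For unit $h,u$ and one plane, put

$$X(h,u)=d\,|\langle\Omega h,u\rangle|,\qquad Y(h)=d\,\|Ph\|^2.$$

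A uniform unit vector multiplied by $\sqrt d$ is subgaussian with an absolute constant. Hence $X$ and $Y$ are subexponential with absolute constants.

We have $\mathbb EY=2$. For orthonormal $h,u$, symmetry and $\|\Omega\|_F^2=2$ give $\mathbb EX^2=2d/(d-1)$. Since $\mathbb EX^4\le C$, Hölder's inequality gives $\nu:=\mathbb EX\ge c$. For general unit $h,u$, we have $\mathbb EX=\nu\sqrt{1-\langle h,u\rangle^2}$.

By Bernstein's inequality (Vershynin, 2018, Section 2.8), the averages $\bar X,\bar Y$ over the planes deviate from their means by more than $\nu/4$ and $1/2$, respectively, with probability at most $2e^{-cN}$. For large $C_0$, a union bound shows that some draw satisfies both estimates throughout a $\frac1{50}$-net of the sphere with at most $101^d$ points.

Because $\bar Y$ is a quadratic form, $|\bar Y-2|\le\frac12/(1-\frac2{50})<1$ on the sphere. Thus $C_0I\preceq\sum_\ell P_\ell\preceq3C_0I$. Because $\bar X$ is a seminorm in each argument, its supremum is at most $\frac54\nu/(1-\frac2{50})\le\frac43\nu$. Approximating an orthonormal pair by net points gives

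$$\bar X\ge0.99\nu-\tfrac14\nu-\tfrac2{50}\cdot\tfrac43\nu\ge\tfrac12\nu.$$

The required sum equals $C_0\bar X$, which is at least one for large $C_0$. ■

*Proof of Theorem 2(ii). Step 1: splitting a target among the planes.* Let $h,h^\star$ be unit vectors at distance $L\le2$. Put

$$F=\sum_\ell P_\ell,\qquad \gamma=\frac{L^2}{2\langle h,Fh\rangle},\qquad \tau=h^\star-h+\gamma Fh.$$

Then $L^2/(2C_1)\le\gamma\le L^2/2$, $\tau\perp h$, and $\|\tau\|\le(1+C_1)L$.

By Lemma 8, the convex set $\sum_\ell[-1,1]\Omega_\ell h\subset h^\perp$ has support function at least one, so it contains the unit ball of $h^\perp$. Hence $\tau=\sum_\ell\alpha_\ell\Omega_\ell h$ with $|\alpha_\ell|\le\|\tau\|$, and

$$h^\star-h=\sum_\ell(-\gamma+i\alpha_\ell)P_\ell h.$$

For a large absolute integer $m\ge2$ we have $\alpha_\ell^2+\gamma^2\le2m\gamma$, which says that $|m-\gamma+i\alpha_\ell|\le m$. Every complex number of modulus at most $m$ is a sum of $m$ unit complex numbers. Each multiplier $-\gamma+i\alpha_\ell$ is therefore a sum of $m$ terms $e^{i\beta}-1$.

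*Step 2: approximation by reflections.* In each plane take $m$ copies of the reflections $z\mapsto e^{i\psi_j}\bar z$, with the angles of Lemma 7. Extend them by the identity on the orthogonal complement. If $P_\ell h$ has argument $\varphi/2$, such a reflection moves $h$ by $(e^{i(\psi_j-\varphi)}-1)P_\ell h$. Planes with $P_\ell h=0$ contribute nothing.

Lemma 7 gives a subset of these moves that matches each multiplier up to an error $\omega_\ell$ with $|\omega_\ell|\le C(\log n)/n^2$. By Cauchy–Schwarz, the total error is

$$\Big\|\sum_\ell\omega_\ell P_\ell h\Big\|\le\max_\ell|\omega_\ell|\sup_{\|u\|=1}\sum_\ell\|P_\ell h\|\,\|P_\ell u\|\le C\frac{\log n}{n^2}.\tag{A.3}$$

There are at most $Cdn\log n$ reflections, and they do not depend on $h$ or $h^\star$.

*Step 3: the clauses.* A reflection with unit normal $n_j$ supplies two clauses, with preferences $\pm2G^\top n_j$. At state $s$, apply Step 2 to $h_0(s)$ and $h^\star(s)$. For each chosen reflection put $r_j=-2\langle h_0(s),n_j\rangle$. Give the clause of matching sign the scope $|r_j|/2$ and the hidden effect $r_jn_j$. All other clauses have scope and effect zero.

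Each effect keeps the hidden vector on the sphere and realizes its declaration, so all interpreter defects vanish. For the full selection, (A.3) bounds $\|z_R-h^\star\|$. It also bounds $J(R)=|\|z_R\|-1|$ for the additive reader. Thus $\mathcal A+\iota\le C\Lambda(\log n)/n^2$.

If $k/d$ exceeds a large constant, take $n=\lfloor c(k/d)/\log(k/d)\rfloor$ and pad with inactive clauses. This gives $C\Lambda\Phi$. Otherwise $\Phi\ge c$, and zero scopes suffice because they give $\mathcal A\le2\Lambda$ and $\iota=0$. ■

## B PROOFS FOR SEVERAL UPDATES

### B.1 THEOREM 3

**Idea of the proof.** The hidden vectors of non-interacting selections are vertices of a rectangular box inscribed in the sphere.

*Proof.* Assume (a), and put $R_0=\varnothing$. Applying (3.2) to pairs shows that the $e_j$ are mutually orthogonal. It also shows that $o=h_0+\frac12\sum_je_j$ is orthogonal to every $e_j$. Let $\sigma_j(a)=1$ if $j\in R_a$ and $\sigma_j(a)=-1$ otherwise. Then $h^a=o+\frac12\sum_j\sigma_j(a)e_j$, so the Gram matrix is

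$$\|o\|^2\mathbf 1\mathbf 1^\top+\sum_j\tfrac14\|e_j\|^2\sigma_j\sigma_j^\top.$$

Its diagonal entries equal one, so the weights sum to one. By orthogonality, at most $d$ weights are nonzero. This proves (b) and the two bounds on the effects.

Conversely, write the Gram matrix as $\sum_{j\le d}p_j\sigma_j\sigma_j^\top$, choosing signs so that $\sigma_j(0)=-1$. Families in $\mathbb R^d$ with equal Gram matrices differ by an orthogonal map. Hence $h^a=\sum_j\sqrt{p_j}\,\sigma_j(a)o_j$ for some orthonormal basis $o_j$. Put $e_j=2\sqrt{p_j}\,o_j$ and $R_a=\{j:\sigma_j(a)=1\}$. Every $z_R$ is a unit vector, and $z_{R_a}=h^a$. The additive reader therefore satisfies (a) with $J=0$ everywhere. ■

### B.2 COROLLARY 5

**Lemma 9 (almost no obtuse angles).** *Let $k\ge2$, and suppose $J(R)\le\varepsilon\le1$ for all $|R|\le k$. Then any three such selections satisfy*

$$\langle h_{R'}-h_R,\ h_{R''}-h_R\rangle\ge-63\varepsilon.$$

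*Proof.* By (3.2), $|Q(U)|\le3\varepsilon$ when $|U|\le k$. If $k<|U|\le2k$, the average of $Q$ over the $k$-subsets of $U$ is $Q(U)$ times $k(k-1)/(|U|(|U|-1))$. This factor is at least $\frac16$, so $|Q(U)|\le18\varepsilon$.

For two selections put $X=R\setminus R'$ and $Y=R'\setminus R$. Expanding the square gives

$$\|z_R-z_{R'}\|^2=\sum_{j\in X\cup Y}\|e_j\|^2+2Q(X)+2Q(Y)-Q(X\cup Y).$$

The last three terms total at most $30\varepsilon$ in absolute value. Replacing $z_R,z_{R'}$ by $h_R,h_{R'}$ changes the left side by at most $2\varepsilon(4+2\varepsilon)\le12\varepsilon$.

Thus $\|h_R-h_{R'}\|^2$ is within $42\varepsilon$ of a weighted Hamming distance. The triangle inequality for that distance gives

$$\|h_{R'}-h_R\|^2+\|h_{R''}-h_R\|^2-\|h_{R'}-h_{R''}\|^2\ge-126\varepsilon.$$

The left side is twice the inner product. ■

*Proof of Corollary 5.* Let $\varepsilon=\max_{|R|\le k}J(R)$. We may assume $\varepsilon\le1$. Differentiability gives $h(2t)-h(t)=h(t)-h_0+o(\Delta)$. If $R$ approximates $h(t)$ and $R'$ approximates $h(2t)$, then

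$$\langle h_0-h_R,\ h_{R'}-h_R\rangle\le\big(-1+\tfrac25+\tfrac15+\tfrac2{25}+o(1)\big)\Delta^2.$$

Lemma 9 gives $63\varepsilon\ge(0.32-o(1))\Delta^2$, and $0.32/63>1/200$. ■

### B.3 THEOREM 4

**The objects.** Put $f_R=h_R-h_0$, so that $\langle h_0,f_R\rangle=-\frac12\|f_R\|^2$. Every target has the form $h^\star=h_0\cos\varphi+u\sin\varphi$ for a unit $u\perp h_0$, where $\cos\varphi\ge\frac78$ and $\Delta/2\le\sin\varphi\le\Delta$. The *gain* of a selection is

$$\Delta-\|h^\star-h_R\|=\frac{2\langle h^\star,f_R\rangle}{\Delta+\|h^\star-h_R\|}.$$

When positive, it lies between $\langle h^\star,f_R\rangle/\Delta$ and twice that number.

**Idea of the proof.** If every selection moves the state only a little, none helps much with a random target. If one selection moves it far, Lemma 9 prevents the others from moving it in the opposite direction.

*Proof of (i). Step 1: a random target.* There is a unit $u\perp h_0$ with $\langle u,f_R\rangle\le3\sqrt\mu\,\|f_R\|$ for every selection. This is trivial if $\mu=1$. Otherwise use the cap bound $\Pr(\langle u,f\rangle>t\|f\|)\le e^{-(d-1)t^2/2}$ for uniform $u$ (Ball, 1997, Lemma 2.2), and a union bound over at most $M^{2k}$ selections. For this target,

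$$\langle h^\star,f_R\rangle\le-\tfrac7{16}\|f_R\|^2+3\Delta\sqrt\mu\,\|f_R\|.$$

Maximizing over $\|f_R\|$ gives $\Gamma\le11\mu\Delta$. This proves (i) when $\varepsilon>1$, so assume $\varepsilon\le1$.

Selections with $\|f_R\|>1$ have no positive gain, because $\Delta\le\frac12$. Among the others, let $R^\circ$ maximize $\|f_R\|$, and call the maximum $m$. The last display also gives $\Gamma\le6\sqrt\mu\,m$. We are done if $m=0$.

*Step 2: the opposite target.* Choose $u$ opposite to the component of $f_{R^\circ}$ in $h_0^\perp$. Then $h^\star=\alpha h_0-\beta f_{R^\circ}/m$, where

$$\beta=\frac{\sin\varphi}{\sqrt{1-m^2/4}}\le\frac{2\Delta}{\sqrt3},\qquad \alpha=\cos\varphi-\frac{\beta m}2>0.$$

Lemma 9 gives $\langle f_{R^\circ},f_R\rangle\ge-63\varepsilon$, so $\langle h^\star,f_R\rangle\le63\beta\varepsilon/m$ for every selection. Hence $\Gamma\le146\varepsilon/m$. Multiplying by the bound from Step 1 gives $\Gamma^2\le C\sqrt\mu\,\varepsilon$. ■

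*Proof of (ii). Step 1: random directions.* Put $L=\log(eM/k)$, $r=kL/d$ and $\bar\mu=\min\{1,r\}$. If $k\ge d$, then $r\ge1$. If $k<d\le\sqrt M$, then $L\ge\frac12\log M$. In both cases $\bar\mu\ge\mu/2$.

Draw independent standard Gaussian vectors $g_1,\dots,g_M$ in $h_0^\perp$. We claim that with positive probability both of the following hold:

(a) Every $|R|\le k$ has $\big|\|\sum_{j\in R}g_j\|^2-|R|(d-1)\big|\le C|R|d(\sqrt r+r)$.

(b) Every unit $u\perp h_0$ has $\langle g_j,u\rangle\ge\sqrt L/4$ for at least $k/18$ indices.

For (a), use $\Pr(|\chi_n^2-n|>2\sqrt{nt}+2t)\le2e^{-t}$ (Laurent & Massart, 2000) with $t=3kL$. There are at most $e^{kL}$ selections, so (a) fails with probability at most $2e^{-4}$.

For (b), a standard Gaussian exceeds $t\ge0$ with probability at least $e^{-t^2}/7$. For fixed $u$, the number of indices with $\langle g_j,u\rangle\ge\sqrt L/2$ is thus binomial with mean at least $M^{3/4}k^{1/4}/9$. By Chernoff's bound, it falls below $k/18$ with probability at most $e^{-M^{3/4}/72}$. Take a union bound over a $1/(4M)$-net, which has at most $(9M)^{\sqrt M}$ points. Except with probability $d/M$, all $\|g_j\|\le M$, and then the estimate on the net implies (b). For $M\ge C$ the failure probabilities sum to less than one.

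*Step 2: the clauses.* For a small absolute constant $c_1$, set

$$\sigma=c_1\min\{\Delta\sqrt{\bar\mu},\ \bar\mu^{-1/4}\sqrt\varepsilon\},\qquad v_j=\frac{\sigma g_j}{\sqrt{kd(1+r)}}.$$

Applying (a) to $R$ and to its singletons gives

$$\Big\|\sum_{j\in R}v_j\Big\|^2+\sum_{j\in R}\|v_j\|^2\le C\sigma^2,\qquad \Big|\sum_{i,j\in R,\ i\ne j}\langle v_i,v_j\rangle\Big|\le C\sigma^2\sqrt{\bar\mu}.$$

Put $h_0+e_j=v_j+\sqrt{1-\|v_j\|^2}\,h_0$ and use the additive reader. The radial part of $e_j$ has length at most $\|v_j\|^2$. Since $\sigma^2\le\sqrt{\bar\mu}$, for small $c_1$ we obtain

$$J(R)\le|Q(R)|\le C\big(\sigma^2\sqrt{\bar\mu}+\sigma^4\big)\le\varepsilon.$$

Also $\|z_R-h_0\|\le C\sigma\le\frac12$. Hence $\frac12\le\|z_R\|\le\frac32$ and $\|f_R\|\le C\sigma$.

*Step 3: the gain.* Given a target with direction $u$, select $\lceil k/18\rceil$ of the indices in (b). Then

$$\langle u,f_R\rangle\ge\frac{c\,\sigma k\sqrt L}{\sqrt{kd(1+r)}}\ge c\,\sigma\sqrt{\bar\mu}.$$

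It follows that $\langle h^\star,f_R\rangle\ge c\Delta\sigma\sqrt{\bar\mu}-C\sigma^2$, with constants independent of $c_1$. Since $\sigma\le c_1\Delta\sqrt{\bar\mu}$, the second term is at most half the first when $c_1$ is small. The gain is therefore at least

$$c\,\sigma\sqrt{\bar\mu}\ \ge\ c\min\{\mu\Delta,\ \mu^{1/4}\sqrt\varepsilon\}.\qquad■$$
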